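# How Memory Destabilizes Haploid Polymorphism: A Weak-Selection Threshold Independent of the Number of Loci

Claude

*Autonomous unpublished manuscript*

## Abstract

It was long conjectured that constant selection on a recombining haploid population cannot sustain a stable polymorphic equilibrium. The conjecture was recently shown to fail in general. For weak selection on many loci, existing arguments either discard linkage disequilibrium or need a threshold that depends on the fitness landscape. We settle the weak-selection case for the exact dynamics. There is an absolute constant $h_0>0$ such that, for any number of unlinked loci, any number of alleles and any epistasis, an equilibrium is linearly unstable whenever the fitnesses of the genotypes present lie within a factor $1+h_0$ and are not all equal. For linked loci without interference, $h_0$ depends only on the smallest recombination fraction. The proof treats linkage disequilibrium as the memory of an optimization algorithm and removes it, following an idea of Cattaneo and Shigida. Some condition on the recombination scheme is necessary: we give a scheme on twelve loci, with every pair recombining, that supports a stable polymorphism under arbitrarily weak selection.

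## 1 Introduction

A basic question in population genetics is whether selection alone can preserve variation. We study it in the standard haploid model. Genotypes are elements of $X=X_1\times\dots\times X_L$, where $X_i$ is the finite set of alleles at locus $i$. Genotype $x$ has a constant fitness $w(x)>0$. An offspring inherits a random set $S\subseteq[L]$ of loci from one parent and the rest from the other, where $S$ and $S^c$ have the same law. The genotype distribution evolves by

$$
p^{(n+1)}=\mathcal G(p^{(n)}),\qquad \mathcal G(p)(x)=\frac{w(x)}{\bar w}\,\mathbb E\big[p_S(x_S)\,p_{S^c}(x_{S^c})\big]. \tag{1}
$$

Here $p_S$ is a marginal, the expectation is over $S$, and the mean fitness $\bar w$ is the normalizing constant. The usual laws for $S$ are the following.

**Example 1.1** (Unlinked loci). The set $S$ is uniformly distributed. In genetic algorithms this is called uniform crossover. ∎

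**Example 1.2** (Linkage without interference). The parent of origin switches between loci $i$ and $i+1$ independently for different $i$, with probabilities in $[r,1/2]$ for some $r>0$. ∎

**Example 1.3** (Arbitrary interference). The law of $S$ is arbitrary, except that each set $\{k,\dots,L\}$, $1\le k\le L$, has positive probability. ∎

A fixed point of (1) is *polymorphic* if it is not a point mass. Chastain et al. [5] observed that, under weak selection, allele frequencies approximately follow the multiplicative weights algorithm. In a commentary on that work, Barton, Novak and Paixão [2] recorded the unproved belief that haploid selection admits no stable polymorphic equilibrium. A recent preprint [20] shows that constant selection can in fact maintain diversity.

This leaves the weak-selection regime, in which the question was raised. The results of [12, 15] assume that the loci are statistically independent. The results of [14] apply to (1) itself, but only for $w=1+hf$ with a fixed nondegenerate landscape $f$ and with $h$ below a threshold depending on $f$. At a given strength of selection, however small, neither approach excludes an open set of landscapes with a stable polymorphism.

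We show that a single threshold works for all landscapes. In Example 1.1 it is an absolute constant, in Example 1.2 it depends only on $r$, and in Example 1.3 it depends only on the law of $S$. We also show that for some other laws no threshold exists.

Our starting point is the technique of Cattaneo and Shigida [4] for optimizers with decaying memory. They express past iterates through the current one, obtain a memoryless iteration with a correction, and use the sign of the correction to determine the effect of memory. In (1), the associations between loci (linkage disequilibria) play the role of momentum variables. Their finite-horizon bounds are not used here, because we need an error that is small relative to the correction itself, uniformly in the dimension.

Section 2 explains the mechanism heuristically. Section 3 constructs the memoryless iteration and computes its trace. Section 4 deduces the main result, and Section 5 gives the counterexample. Section 6 discusses limitations. Related literature and the longer proofs are in the appendices.

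### 1.1 Notation

The symbols $\mathbb P$ and $\mathbb E$ always refer to $S$. For $U\subseteq[L]$, put

$$
t_U=\mathbb P(U\subseteq S),\qquad r_U=1-2t_U,\qquad \gamma_U=\mathbb P(|U\setminus S|=1).
$$

For nonempty $U$, $r_U$ is the probability that recombination breaks up $U$. It is nondecreasing in $U$. We write $r_{ij}=r_{\{i,j\}}$, so $r_{ii}=0$. For $|U|\ge2$,

$$
2\gamma_U=\sum_{i\in U}(r_U-r_{U\setminus i}). \tag{2}
$$

Given a product measure $\pi$ on $X$, let $H=L^2(\pi)$, and let $g_A$ be the conditional expectation of $g$ given $x_A$. We use the orthogonal Hoeffding (Efron–Stein) decomposition $H=\bigoplus_U H^U$ [6]. Its components $g^U$ are determined by $g_A=\sum_{U\subseteq A}g^U$. Let $\Pi_k$ be the projection onto $H_k=\bigoplus_{|U|=k}H^U$, the functions of degree $k$.

The notation $O(\cdot)$ refers to the $L^2$ norm for functions and to the operator norm for operators. The notation $O_2(\cdot)$ refers to the Hilbert–Schmidt norm. Outside Section 2 and Appendix E, implied constants and constants $C$ depend only on the number $\kappa$ in Assumption 3.1.

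## 2 Building Intuition: Memory Destabilizes a Parity Landscape

This section is heuristic and is not used in the proofs. Take alleles $\pm1$ and $w(x)=1+h\prod_{j\in U}x_j$ with $|U|\ge3$. Let $m_j$ be the mean of $x_j$. If the loci were independent, the population would climb the mean fitness $1+h\prod_{j\in U}m_j$. Both its gradient and its Hessian vanish at $m=0$, so this approximation cannot decide linear stability.

Fix $i\in U$. Among newborns, let $a$ and $b$ be the means of $\prod_{j\in U}x_j$ and $\prod_{j\in U\setminus i}x_j$. At the symmetric equilibrium, $a\approx h\sum_{k\ge1}(1-r_U)^k$, and the linearized dynamics are

$$
m_i^{(n+1)}=\frac{m_i^{(n)}+hb^{(n)}}{1+ha},\qquad
b^{(n+1)}=(1-r_{U\setminus i})\,\frac{b^{(n)}+hm_i^{(n)}}{1+ha}.
$$

Thus $b$ is an exponential average of past values of $m_i$. Eliminating it gives an iteration with memory:

$$
m_i^{(n+1)}\approx m_i^{(n)}+h^2\sum_{k\ge1}\Big[(1-r_{U\setminus i})^k\,m_i^{(n-k)}-(1-r_U)^k\,m_i^{(n)}\Big].
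$$

Replacing each past iterate by the current one changes only higher-order terms, and yields

$$
m_i^{(n+1)}\approx m_i^{(n)}+h^2\Big(\frac1{r_{U\setminus i}}-\frac1{r_U}\Big)m_i^{(n)}. \tag{3}
$$

So memory adds the term $\frac{h^2}{2}\sum_{i\in U}(r_{U\setminus i}^{-1}-r_U^{-1})\,m_i^2$ to the function being climbed. A smaller set of loci is broken up less often, so this term is convex and repels the population from $m=0$.

For a general landscape, exponentially many sets $U$ interact and some alleles may be very rare. We therefore do not try to prove (3) locus by locus. We prove the version obtained by summing over all loci and alleles.

## 3 General Theory: The Effect of Linkage Disequilibrium

We require that a set of loci can lose a single member with probability comparable to that of being inherited intact. We also require that each locus has bounded total linkage to the others.

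**Assumption 3.1** (Recombination). There is $\kappa\in(0,1]$ such that

1. $\gamma_U\ge\kappa\,t_U>0$ whenever $|U|\ge2$;
2. $\sum_j|1-2r_{ij}|\le1/\kappa$ for every $i$.

This holds with $\kappa=1$ in Example 1.1, with $\kappa=r$ in Example 1.2, and with some $\kappa>0$ in Example 1.3 (Appendix B). Applied to pairs, condition 1 gives

$$
r_U\ge r_*:=\kappa/3\qquad\text{for all }|U|\ge2 .
$$

Fix an equilibrium $p$ and delete the alleles absent from it. Then $p>0$ on all of $X$ (Lemma C.1). Suppose that $\max w\le(1+h)\min w$ on $X$, and scale $w$ so that $\bar w=1$. Then $w=1+f$ with $|f|\le h$.

Let $\pi$ be the product of the one-locus marginals of $p$, and write $\mu=p/\pi=1+u$. The function $u$ is the linkage disequilibrium. It has no components of degree zero or one. The equilibrium equation is

$$
\mu=w\,\mathbb E[\mu_S\mu_{S^c}],\qquad |w-1|\le h. \tag{4}
$$

We measure the size of $u$ by

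$$
\varepsilon^2=\sum_{|U|\ge2}\gamma_U\|u^U\|^2 .
$$

This can be exponentially small in $L$ compared with $h^2$. An error of order $h^3$ would therefore not suffice.

### 3.1 Deriving the Memoryless Iteration

Define operators on $H$ by

$$
J\phi=2w\,\mathbb E[\phi_S\mu_{S^c}],\qquad \Delta=J-I,\qquad T\phi=\mathbb E[\phi_S]=\sum_U t_U\phi^U .
$$

On mean-zero densities, the Jacobian of $\mathcal G$ at $p$ is $\phi\mapsto J\phi-\langle1,J\phi\rangle\mu$. Since $J\mu=2\mu$, its spectrum is that of $J$ with one copy of the eigenvalue $2$ removed.

We will show that $\Delta=2T-I+O(h)$. The operator $2T-I$ equals $1$ on $H_0$, $0$ on $H_1$, and $-r_U$ on $H^U$ for $|U|\ge2$. The slow variables are thus the allele frequencies. We need coordinates for them that remain accurate when alleles are rare.

Let

$$
K_i\phi=2w\,\mathbb E[\mathbf 1_{i\in S}\,\phi_S\mu_{S^c}]
$$

be the part of $J$ that follows the parent transmitting locus $i$. It commutes with multiplication by functions of $x_i$. By the symmetry of $S$, we have $K_i\mu=\mu$. Lemma C.4 constructs *reproductive values* $\psi_i$ satisfying

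$$
K_i^*\psi_i=\psi_i,\qquad(\psi_i\mu)_{\{i\}}=1. \tag{5}
$$

Define linear maps $\Phi:H_1\to H$ and $\Psi:H\to H_1$ by $\Phi e=\mu e$ and $\Psi^*e=\psi_ie$ for $e\in H^{\{i\}}$. Put

$$
D=\Delta\Phi,\qquad B=\Psi\Delta,\qquad\Gamma=\Psi\Phi .
$$

The map $D$ describes how a change in allele frequencies enters the memory. The map $B$ describes how the memory acts back on allele frequencies.

Let $P$ be the spectral projection of $\Delta$ for the disc $|z|<r_*/2$. Let $Z=(\Delta+P)^{-1}(I-P)$ be the reduced resolvent [8]. Then

$$
P=I-\Delta Z^2\Delta,\qquad \Delta P=\Delta-\Delta Z\Delta .
$$

For small $h$, the map $P\Phi$ is an isomorphism from $H_1$ onto the range of $P$ (Appendix C). Define $M:H_1\to H_1$ by $\Delta P\Phi=P\Phi M$. On the range of $P$, the linearized dynamics become the memoryless iteration $y^{(n+1)}=y^{(n)}+My^{(n)}$. Applying $\Psi$ to the definition of $M$ gives the exact identity

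$$
\boxed{(\Gamma-BZ^2D)\,M=\Psi D-BZD.} \tag{6}
$$

On $H^U$ with $|U|\ge2$, to leading order,

$$
-Z=\sum_{k\ge1}(1-r_U)^{k-1},\qquad Z^2=\sum_{k\ge1}k\,(1-r_U)^{k-1}.
$$

Hence $-BZD$ is the memory term with every past iterate replaced by the current one. The term $BZ^2DM$ is a lag-weighted sum multiplied by one step of the iteration, which is the form of the correction in [4].

### 3.2 Trace Formula

**Theorem 3.2** (Trace of the memoryless iteration). *Under Assumption 3.1, if $h$ is sufficiently small in terms of $\kappa$, then $M$ is well defined and $M=O_2(\varepsilon)$, with $\varepsilon=O(h)$. Every eigenvalue of $I+M$ is an eigenvalue of the Jacobian of $\mathcal G$ at $p$. Moreover,*

$$
\operatorname{tr}M=\sum_{|U|\ge3}\sum_{i\in U}\Big(\frac1{r_{U\setminus i}}-\frac1{r_U}\Big)r_U^2\|u^U\|^2-2\sum_{|U|=2}r_U(1-r_U)\|u^U\|^2+O(h\varepsilon^2), \tag{7}
$$

$$
\operatorname{tr}M^2=2\sum_{|U|=2}r_U^2\|u^U\|^2+O(h\varepsilon^2). \tag{8}
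$$

The proof is in Appendix C. Since $r_Uu^U\approx f^U$, the first sum in (7) is the correction predicted by (3).

## 4 Application: The Haploid Conjecture Under Weak Selection

Pairs of loci contribute negatively to (7). They also contribute positively to (8), and this is enough to compensate.

**Theorem 4.1** (Instability under weak selection). *For every $\kappa\in(0,1]$ there is $h_0>0$ with the following property. Consider (1) with any numbers of loci and alleles, under Assumption 3.1. Let $p$ be an equilibrium such that, on its support,*

$$
1<\frac{\max w}{\min w}\le1+h_0 .
$$

*Then $\varepsilon>0$, and the Jacobian of $\mathcal G$ at $p$ has an eigenvalue $\lambda$ with*

$$
\operatorname{Re}\lambda\ge1+\frac{\kappa\,\varepsilon^2}{5d},
$$

*where $d=\dim H_1$ is the number of free allele frequencies. In particular, $p$ is linearly unstable.*

*Proof.* Take $h=h_0$. If $\varepsilon=0$, then $u=0$, and (4) forces $w$ to be constant. Hence $\varepsilon>0$.

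Consider the coefficient of $\|u^U\|^2$ in the main term of $\operatorname{tr}(M+M^2/r_*)$. For $|U|\ge3$, by (2), it equals

$$
\sum_{i\in U}(r_U-r_{U\setminus i})\frac{r_U}{r_{U\setminus i}}\ge2\gamma_U .
$$

For $|U|=2$ we have $\gamma_U=r_U$, and the coefficient equals

$$
2r_U\big(r_U-1+r_U/r_*\big)\ge2r_U^2\ge2r_*\gamma_U .
$$

For small $h_0$, Theorem 3.2 therefore gives

$$
\operatorname{tr}(M+M^2/r_*)\ge(2r_*-Ch_0)\,\varepsilon^2\ge r_*\varepsilon^2 .
$$

Some eigenvalue $z$ of $M$ then satisfies $\operatorname{Re}(z+z^2/r_*)\ge r_*\varepsilon^2/d$. Put $a=\operatorname{Re}z$. Since $\operatorname{Re}(z^2)\le a^2$, we get $a(1+a/r_*)\ge r_*\varepsilon^2/d$. Since $|z|<r_*/2$, the factor $1+a/r_*$ lies in $(1/2,3/2)$. Hence

$$
a\ge\frac{2r_*\varepsilon^2}{3d}\ge\frac{\kappa\varepsilon^2}{5d}.
$$

Take $\lambda=1+z$. ∎

Call two genotypes *neighbors* if they differ at exactly one locus. Call a genotype a *peak* if it is fitter than all its neighbors.

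**Corollary 4.2** (Classification of stable equilibria). *Under Assumption 3.1, suppose that $\max w\le(1+h_0)\min w$ and that neighbors never have equal fitness. Then the point masses at peaks are asymptotically stable, and every other equilibrium is linearly unstable. The initial populations whose orbits converge to any other equilibrium form a set of Lebesgue measure zero.*

The proof is in Appendix D.

## 5 Further Implications: The Recombination Scheme Matters

Linkage disequilibrium decays exponentially as soon as every pair of loci recombines. One might expect that to be enough for Theorem 4.1. However, the correction (3) vanishes when $U$ can never lose exactly one locus. Higher-order terms then decide stability, and they can be stabilizing.

**Theorem 5.1** (Stable polymorphism under arbitrarily weak selection). *There is a law of $S$ on twelve biallelic loci, with $t_{[12]}>0$ and $r_{ij}\ge2/11$ for all $i\ne j$, that has the following property. For every $h>0$ there is a nonempty open set of fitness functions with $\max w<(1+h)\min w$ for which (1) has an exponentially stable equilibrium containing every genotype.*

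The construction is explicit and is given in Appendix E. It shows that Assumption 3.1 cannot be replaced by positivity of the pairwise recombination rates. It also shows that conclusions reached by neglecting linkage disequilibrium can fail at every positive strength of selection.

## 6 Limitations and Future Directions

Our results concern equilibria. They do not exclude attracting cycles or chaotic sets below the threshold, so we do not claim that almost every orbit converges. That would require an argument along whole trajectories.

We have not computed a numerical value of $h_0$. Its best value for unlinked loci is a natural open question.

Our notion of weak selection bounds the total range of fitness among the genotypes present. Landscapes with small effects per locus but a large total range are not covered. When a fixed fraction of offspring is clonal, the theorems still apply, but $\kappa$ may depend on $L$.

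## References

[1] C. Bank, R. Bürger, J. Hermisson. The limits to parapatric speciation: Dobzhansky–Muller incompatibilities in a continent–island model. *Genetics* 191, 2012.

[2] N. H. Barton, S. Novak, T. Paixão. Diverse forms of selection in evolution and computer science. *PNAS* 111, 2014.

[3] N. H. Barton, M. Turelli. Natural and sexual selection on many loci. *Genetics* 127, 1991.

[4] M. D. Cattaneo, B. Shigida. How memory in optimization algorithms implicitly modifies the loss. *NeurIPS*, 2025. arXiv:2502.02132.

[5] E. Chastain, A. Livnat, C. Papadimitriou, U. Vazirani. Algorithms, games, and evolution. *PNAS* 111, 2014.

[6] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[7] M. W. Feldman. Equilibrium studies of two locus haploid populations with recombination. *Theor. Popul. Biol.* 2, 1971.

[8] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

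[9] M. Kimura. Attainment of quasi linkage equilibrium when gene frequencies are changing by natural selection. *Genetics* 52, 1965.

[10] V. Kirzhner, Y. Lyubich. Multilocus dynamics under haploid selection. *J. Math. Biol.* 35, 1997.

[11] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[12] R. Mehta, I. Panageas, G. Piliouras. Natural selection as an inhibitor of genetic diversity. *ITCS*, 2015. arXiv:1408.6270.

[13] T. Nagylaki. The evolution of multilocus systems under weak selection. *Genetics* 134, 1993.

[14] T. Nagylaki, J. Hofbauer, P. Brunovský. Convergence of multilocus systems under weak epistasis or weak selection. *J. Math. Biol.* 38, 1999.

[15] S. Novak, N. H. Barton. When does frequency-independent selection maintain genetic variation? *Genetics* 207, 2017.

[16] M. Pontz, M. W. Feldman. Loss of genetic variation in the two-locus multiallelic haploid model. *Theor. Popul. Biol.* 136, 2020.

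[17] D. H. Rutschman. Dynamics of the two-locus haploid model. *Theor. Popul. Biol.* 45, 1994.

[18] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[19] M. D. Vose, A. H. Wright. Stability of vertex fixed points and applications. *Foundations of Genetic Algorithms* 3, 1995.

[20] *Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos.* arXiv:2612.27555, 2026.

## A Related Literature

Two-locus haploid selection is studied in [7, 17, 1, 16], and additive selection on many loci in [10]. Mehta, Panageas and Piliouras [12] prove almost sure fixation for the two-locus multiplicative weights approximation. Novak and Barton [15] treat arbitrarily many loci in linkage equilibrium, and give numerical evidence when disequilibrium is present. The preprint [20] shows that the unrestricted conjecture is false.

The closest result for the exact multilocus dynamics is due to Nagylaki, Hofbauer and Brunovský [14]. They fix a landscape whose limiting gradient system has only hyperbolic equilibria, and prove that all orbits converge once selection is sufficiently weak. That conclusion is stronger than ours, but their threshold depends on the landscape. Theorem 4.1 is uniform over landscapes and over the number of loci. Theorem 5.1 shows that uniformity over landscapes fails for general recombination laws.

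Several ingredients are classical. The relation $r_Uu^U\approx f^U$ is the quasi-linkage equilibrium approximation [9, 3, 13]. Reproductive values go back to Fisher. Trace arguments for the instability of mixed equilibria appear in [11, 12], where the relevant trace is exactly zero. The measure-zero argument in Appendix D follows [12], and the spectrum at a point mass is computed in [19]. The plan of removing decaying memory and examining the sign of the resulting modification comes from [4].

## B Details for Examples

In Example 1.1, $t_U=2^{-|U|}$, $\gamma_U=|U|2^{-|U|}$, and $r_{ij}=1/2$ for $i\ne j$. So $\kappa=1$ works.

In Example 1.2, $0\le1-2r_{ij}\le(1-2r)^{|i-j|}$ for $i\neq j$. Summing gives condition 2 with $\kappa=r$. If $i<j$ are the two smallest elements of $U$, independence of the switches gives

$$
\gamma_U\ge\mathbb P(U\setminus S=\{i\})=r_{ij}\,t_{U\setminus i}\ge r\,t_U>0 .
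$$

In Example 1.3, the set $S=[L]$ shows that $t_U>0$. The set $S=\{\min U+1,\dots,L\}$ shows that $\gamma_U>0$. There are finitely many conditions, so some $\kappa>0$ works.

## C Proof of Theorem 3.2

Throughout, $h$ is sufficiently small in terms of $\kappa$. We repeatedly use the identity $\|\phi_S\,g_{S^c}\|=\|\phi_S\|\,\|g_{S^c}\|$, which holds because $\pi$ is a product measure.

Write $\mathbb E[\mu_S\mu_{S^c}]=1+v$. Then (4) reads

$$
v=2Tu+\mathbb E[u_Su_{S^c}],\qquad u=f+wv. \tag{9}
$$

Equation (4) is *inherited by marginals*. Indeed, conditioning the inequality $|\mu-(1+v)|\le h(1+v)$ on $x_A$ shows that

$$
\mu_A=w'\,\mathbb E[\mu_{A\cap S}\,\mu_{A\setminus S}]
$$

for some function $w'$ with $|w'-1|\le h$. The random set $A\cap S$ satisfies Assumption 3.1 on $A$ with the same $\kappa$. Hence any estimate derived from (4) also holds for $u_A$.

### C.1 A priori bounds

**Lemma C.1.** *The support of any equilibrium is the product of the sets of alleles present. Moreover, $u=O(h)$, $\varepsilon=O(h)$, and*

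$$
\mathbb E\|u_S\|^2\le\varepsilon^2/\kappa,\qquad Tu=O(\varepsilon),\qquad f=(I-2T)u+O(h\varepsilon). \tag{10}
$$

*Proof.* Let $|A|\ge2$. Since $w>0$ and $\gamma_A>0$, equation (1) gives $p_A\ge c\,p_{A\setminus i}\otimes p_{\{i\}}$ for some $i\in A$ and $c>0$. The claim about the support follows by induction on $|A|$.

Next we prove $\|u\|\le\delta:=4h/r_*$ by induction on $L$, for $h\le r_*^2/32$. If $L=1$, then $u=0$. In general, $u_Su_{S^c}$ vanishes unless both $S$ and $S^c$ are proper subsets of $[L]$. By the induction hypothesis, its norm is at most $\delta^2$. Also $\|2Tu\|\le(1-r_*)\|u\|$. So (9) gives

$$
\|u\|\le h+(1+h)\big((1-r_*)\|u\|+\delta^2\big)\le2h+(1-r_*/2)\|u\| .
$$

Thus $\|u\|\le\delta$. Since $\gamma_U\le1$, we also have $\varepsilon\le\|u\|$.

Finally, $\mathbb E\|u_S\|^2=\sum_Ut_U\|u^U\|^2\le\varepsilon^2/\kappa$. This gives $Tu=O(\varepsilon)$ and $v=2Tu+O(\varepsilon^2)$. Substituting into $f=u-v-fv$ completes the proof. ∎

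Let $T_i\phi=2\,\mathbb E[\mathbf 1_{i\in S}\phi_S]$. This operator equals $2t_{U\cup i}$ on $H^U$. By Lemma C.1,

$$
J=2T+O(h),\qquad K_i=T_i+O(h). \tag{11}
$$

### C.2 The map $D$

Let $Q_{i,S}\,g=g_{S\cup i}-g_S$. This is the orthogonal projection onto the sum of the spaces $H^U$ with $U\setminus S=\{i\}$. For fixed $S$ these projections are mutually orthogonal, and

$$
\mathbb E\sum_i\|Q_{i,S}\,u\|^2=\varepsilon^2. \tag{12}
$$

Fix an orthonormal basis $\mathcal B_i$ of $H^{\{i\}}$. For $i\notin S$, expansion in this basis gives

$$
\sum_{e\in\mathcal B_i}e\,(ge)_S=Q_{i,S}\,g,\qquad\sum_{e\in\mathcal B_i}\|(ge)_S\|^2=\|Q_{i,S}\,g\|^2. \tag{13}
$$

Define $D_0:H_1\to H$ on $e\in H^{\{i\}}$ by

$$
D_0e=2\,\mathbb E[\mathbf 1_{i\notin S}(ue)_S]=\sum_{U\ni i,\ |U|\ge2}(r_U-r_{U\setminus i})\,(u^Ue)_{U\setminus i}. \tag{14}
$$

The second equality holds because $(u^Ue)_{U\setminus i}$ lies in $H^{U\setminus i}$, and $2\,\mathbb P(U\setminus S=\{i\})=r_U-r_{U\setminus i}$.

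**Lemma C.2.** *We have $D_0=O_2(\varepsilon)$ and $D=D_0+O_2(h\varepsilon)$.*

*Proof.* Let $e\in H^{\{i\}}$. Since $K_i(\mu e)=\mu e$, and $e_S=0$ when $i\notin S$,

$$
De=(J-K_i)(\mu e)=2w\,\mathbb E[\mathbf 1_{i\notin S}(ue)_S\,\mu_{S^c}]. \tag{15}
$$

Using $w\mu_{S^c}-1=f+wu_{S^c}$ and Jensen's inequality, we obtain

$$
\|D_0e\|^2\le4\,\mathbb E\big[\mathbf 1_{i\notin S}\|(ue)_S\|^2\big],\qquad
\|(D-D_0)e\|^2\le Ch^2\,\mathbb E\big[\mathbf 1_{i\notin S}\|(ue)_S\|^2\big].
$$

Sum over $i$ and $e\in\mathcal B_i$, and apply (13) and (12). ∎

### C.3 Multiplication by $u$

We have no pointwise bound on $u$ that is uniform in $L$. The next lemma takes its place.

**Lemma C.3.** *Let $A\subseteq[L]$. Suppose that, for each fixed $x_{A^c}$, the function $q$ has degree at most two in $x_A$. Then $\|u_Aq\|\le Ch\|q\|$.*

*Proof.* By Fubini's theorem and inheritance by marginals, it suffices to treat $A=[L]$ and $q\in H_k$ for $k=0,1,2$. The case $k=0$ is Lemma C.1.

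*Degree one.* By Lemma C.2 and (11), $\Delta(uq)=Dq-\Delta q=O(h\|q\|)$. Applying (11) again,

$$
r_*\|(I-\Pi_1)(uq)\|\le\|(2T-I)(uq)\|\le Ch\|q\|+Ch\|uq\| .
$$

For $q'\in H_1$, only pair components of $u$ contribute to $\langle uq,q'\rangle$, so

$$
|\langle uq,q'\rangle|=\Big|\sum_{i\ne j}\big\langle u^{\{i,j\}},\,q^{\{i\}}(q')^{\{j\}}\big\rangle\Big|\le\sqrt2\,\|u\|\,\|q\|\,\|q'\| .
$$

Hence $\Pi_1(uq)=O(h\|q\|)$. Adding the two bounds and absorbing $Ch\|uq\|$ proves this case.

*Degree two.* Let $m$ be the maximum of $\|u_Aq\|$ over all $A$ and all unit vectors $q\in H_2$ depending only on $x_A$. After passing to a marginal, we may assume that it is attained at $A=[L]$ by some $q$.

For each $S$, write $q=q_S+q_{S^c}+q^\times$, where $q^\times$ has degree one in each of $x_S$ and $x_{S^c}$. Expand the product $(u_S+u_{S^c}+u_Su_{S^c})\,q$. Its terms are bounded as follows.

- The three terms containing $q^\times$ are $O(h)$, by the degree-one case applied in $x_S$ and in $x_{S^c}$.
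- The terms $u_{S^c}q_S$ and $u_Sq_{S^c}$ are $O(h)$, by independence.
- The terms $u_Su_{S^c}q_S$ and $u_Su_{S^c}q_{S^c}$ are $O(hm)$, by independence.
- The terms $u_Sq_S$ and $u_{S^c}q_{S^c}$ are independent and have means $O(h)$. Their sum therefore has norm at most $m(\|q_S\|^2+\|q_{S^c}\|^2)^{1/2}+Ch$.

We have $\mathbb E(\|q_S\|^2+\|q_{S^c}\|^2)\le1-r_*$. Since $uq=fq+wvq$, averaging over $S$ gives

$$
m\le Ch+\big(\sqrt{1-r_*}+Ch\big)\,m .
$$

Thus $m=O(h)$. ∎

Let $Q_S=\sum_iQ_{i,S}$. Functions in its range have degree one in $x_{S^c}$. Taking adjoints in Lemma C.3 gives, for every $g\in H$,

$$
\|\Pi_k(ug)\|\le Ch\|g\|\quad(k\le2),\qquad\|Q_S(u_{S^c}\,g)\|\le Ch\|g\|. \tag{16}
$$

### C.4 Reproductive values

Say that a family $(y_i)_{i\in[L]}$ in $H$ *has size $\delta$* if it can be written as $y_i=y+y_i'$ with

$$
\|y\|^2+\sum_i\|y_i'\|^2\le C\delta^2 .
$$

By orthogonality, such a family satisfies, for every $S$,

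$$
\sum_i\|Q_{i,S}\,y_i\|^2\le C\delta^2,\qquad\sum_{i\ne j}\|y_i^{\{i,j\}}\|^2\le C\delta^2. \tag{17}
$$

**Lemma C.4.** *There are functions $\psi_i$ satisfying (5) such that $(\psi_i-1)$ has size $\varepsilon$. There are also families $(\rho_i)$ and $(\tau_i)$ of size $h\varepsilon$ such that, whenever $i\in U$,*

$$
\psi_i^U=(1-r_U)\,u^U+\rho_i^U,\qquad(w\psi_i)^U=u^U+\tau_i^U. \tag{18}
$$

*Proof.* **Step 1: existence.** Let $N_i\phi=(\mu\phi)_{\{i\}}$ and $\Lambda_i=I-K_i^*+N_i$. By (11) and (16), $\Lambda_i=\Lambda_i^0+O(h)$, where $\Lambda_i^0$ equals $1$ on $H^U$ for $U\subseteq\{i\}$ and equals $r_{U\cup i}\ge r_*$ on every other $H^U$. Hence

$$
\Lambda_i^{-1}=(\Lambda_i^0)^{-1}+O(h).
$$

Put $\psi_i=\Lambda_i^{-1}1$. For every function $q$ of $x_i$ we have $K_i(\mu q)=\mu q$, and therefore $N_iK_i^*=N_i$. Also $N_i^2=N_i$ and $N_i1=1$. Applying $N_i$ to $\Lambda_i\psi_i=1$ gives $N_i\psi_i=1$, and (5) follows.

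**Step 2: a common approximation.** Put $K=J/2$ and define $\Lambda\phi=\phi-K^*\phi+\langle\mu,\phi\rangle1$. Then $\Lambda=I-T+\Pi_0+O(h)$. As in Step 1, the function $\psi=\Lambda^{-1}1$ satisfies $K^*\psi=\psi$ and $\langle\mu,\psi\rangle=1$.

Write $\psi=1+\eta$. Since $K^*\phi=\mathbb E[(w\phi\mu_{S^c})_S]$, the bounds (10) give

$$
\Lambda\eta=K^*1-1=Tf+\mathbb E[(fu_{S^c})_S]=T(I-2T)u+O(h\varepsilon).
$$

The right side is $O(\varepsilon)$. Define

$$
g=\sum_{|U|\ge2}\frac{r_U}{1-t_U}\,u^U .
$$

Its multipliers lie in $[0,1]$, so $\mathbb E\|g_S\|^2\le C\varepsilon^2$. Inverting $\Lambda$ and using $w\psi=1+f+w\eta$, we obtain

$$
\eta=O(\varepsilon),\qquad\eta=Tg+O(h\varepsilon),\qquad w\psi=1+g+O(h\varepsilon). \tag{19}
$$

**Step 3: the differences $k_i=\psi_i-\psi$.** These satisfy

$$
\Lambda_ik_i=(K_i^*-K^*)\psi+(1-N_i\psi). \tag{20}
$$

Since $\langle\mu,\eta\rangle=0$, the last term equals $-(\eta\mu)^{\{i\}}$. By (16) and (19),

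$$
\sum_i\|1-N_i\psi\|^2=\|\Pi_1\eta+\Pi_1(u\eta)\|^2\le Ch^2\varepsilon^2 .
$$

For the first term, put $\sigma_i=2\cdot\mathbf 1_{i\in S}-1$. Then $\mathbb E\sigma_i=0$ and $\mathbb E[\sigma_i\sigma_j]=1-2r_{ij}$. By condition 2 of Assumption 3.1, this Gram matrix has norm at most $1/\kappa$. Thus every $H$-valued function $y(S)$ satisfies the Bessel inequality

$$
\sum_i\big\|\mathbb E[\sigma_i\,y(S)]\big\|^2\le\kappa^{-1}\,\mathbb E\|y(S)\|^2. \tag{21}
$$

We have $(K_i^*-K^*)\psi=\mathbb E[\sigma_i\,(w\psi\mu_{S^c})_S]$, and

$$
(w\psi\mu_{S^c})_S=(w\psi)_S+\big((w\psi-1)\,u_{S^c}\big)_S .
$$

By the Cauchy–Schwarz inequality in $x_{S^c}$, the last term has norm at most $\|w\psi-1\|\,\|u_{S^c}\|\le Ch\|u_{S^c}\|$. Together with (19) and (10), this shows that

$$
(w\psi\mu_{S^c})_S=1+g_S+z(S),\qquad\mathbb E\|z(S)\|^2\le Ch^2\varepsilon^2 .
$$

Note that $\mathbb E[\sigma_ig_S]=(T_i-T)g$, and put $k_i^0=(\Lambda_i^0)^{-1}(T_i-T)g$. Apply (21) to $g_S$ and to $z(S)$, and then solve (20). The result is

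$$
\sum_i\|k_i\|^2\le C\varepsilon^2,\qquad\sum_i\|k_i-k_i^0\|^2\le Ch^2\varepsilon^2. \tag{22}
$$

**Step 4: components containing $i$.** By (19) and (22), the family $\psi_i-1=\eta+k_i$ has size $\varepsilon$. Up to families of size $h\varepsilon$,

$$
\psi_i=1+Tg+k_i^0,\qquad w\psi_i=1+g+k_i^0 .
$$

These leading terms have no component in $H^{\{i\}}$, and neither does $u$. If $i\in U$ and $|U|\ge2$, then $T_i-T=t_U$ and $\Lambda_i^0=r_U$ on $H^U$. Hence $(k_i^0)^U=\frac{t_U}{1-t_U}u^U$. The identities

$$
\frac{t_Ur_U+t_U}{1-t_U}=2t_U=1-r_U,\qquad\frac{r_U+t_U}{1-t_U}=1
$$

now give (18). ∎

### C.5 The maps $B$ and $\Gamma$

Define symmetric operators $M_0$ and $G_0$ on $H_1$ as follows. For $e\in H^{\{i\}}$ and $e'\in H^{\{j\}}$, let

$$
\langle e,M_0e'\rangle=r_{ij}\langle u,ee'\rangle,\qquad\langle e,G_0e'\rangle=(2-r_{ij})\langle u,ee'\rangle .
$$

Both expressions vanish when $i=j$. Both operators are $O_2(\varepsilon)$, because $\gamma_U\ge r_*$ for pairs. By (14), $M_0=\Pi_1D_0$.

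**Lemma C.5.** *We have*

$$
B^*=D_0+O_2(h\varepsilon),\qquad\operatorname{tr}(\Psi D)=2\varepsilon^2+O(h\varepsilon^2),\qquad\Gamma=I+G_0+O_2(h\varepsilon).
$$

*Proof.* We first show that

$$
\mathbb E\sum_i\big\|Q_{i,S}(w\psi_i\mu_{S^c}-u)\big\|^2\le Ch^2\varepsilon^2. \tag{23}
$$

Write

$$
w\psi_i\mu_{S^c}-u=(w\psi_i-u)+u_{S^c}+fu_{S^c}+w\eta\,u_{S^c}+wk_i\,u_{S^c}.
$$

We bound the five contributions to (23) separately.

1. By (18), $Q_{i,S}(w\psi_i-u)=Q_{i,S}\tau_i$. By (17), this contributes $O(h^2\varepsilon^2)$.
2. We have $Q_{i,S}u_{S^c}=0$, because $u$ has no component of degree one.
3. By orthogonality, the third term contributes at most $h^2\,\mathbb E\|u_{S^c}\|^2$.
4. By (16), the fourth term contributes at most $Ch^2\|\eta\|^2$.
5. By (16), the fifth term contributes at most $Ch^2\sum_i\|k_i\|^2$.

With (10), (19) and (22), this proves (23).

For $e\in H^{\{i\}}$, equation (5) gives $K_i^*(\psi_ie)=\psi_ie$. Therefore

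$$
B^*e=(J-K_i)^*(\psi_ie)=2\,\mathbb E\big[\mathbf 1_{i\notin S}\,(w\psi_i\mu_{S^c}\,e)_S\big].
$$

Subtract (14), and apply Jensen's inequality, (13) and (23). This proves the first claim.

By (15) and (13),

$$
\operatorname{tr}(\Psi D)=\sum_i\sum_{e\in\mathcal B_i}\langle\psi_ie,De\rangle=2\,\mathbb E\sum_i\big\langle w\psi_i\mu_{S^c},\,Q_{i,S}\,u\big\rangle .
$$

The second claim follows from (12), (23) and the Cauchy–Schwarz inequality.

For $e\in\mathcal B_i$ and $e'\in\mathcal B_j$, we have $\langle e,\Gamma e'\rangle=\langle\psi_i\mu,ee'\rangle$. If $i=j$, this equals $\langle e,e'\rangle$ by (5). If $i\ne j$, the products $ee'$ form an orthonormal basis of $H^U$ with $U=\{i,j\}$, and (18) gives

$$
(\psi_i\mu)^U=(2-r_U)\,u^U+\rho_i^U+\big(u(\psi_i-1)\big)^U .
$$

By (16), the family $\Pi_2(u(\psi_i-1))$ has size $h\varepsilon$. The third claim now follows from (17). ∎

### C.6 Conclusion of the proof

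The operator $2T-I$ is self-adjoint, and its resolvent has norm at most $2/r_*$ on the circle $|z|=r_*/2$. By (11) and the contour formula for spectral projections, $P=\Pi_1+O(h)$. In particular, $P$ has rank $\dim H_1$. It also follows that $\Delta+P$ is invertible and that $Z=Z_0+O(h)$. Here $Z_0$ equals $1$ on $H_0$, $0$ on $H_1$, and $-1/r_U$ on $H^U$ for $|U|\ge2$.

By Lemmas C.2 and C.5, the operator

$$
\Psi P\Phi=\Gamma-BZ^2D=I+O_2(\varepsilon)
$$

is invertible. So $P\Phi$ is an isomorphism onto the range of $P$, the operator $M$ is well defined, and (6) holds. The eigenvalues of $I+M$ are eigenvalues of $J$ within distance $r_*/2$ of $1$. They are therefore eigenvalues of the Jacobian.

By Lemma C.3, $\Phi$ differs from the inclusion $H_1\subset H$ by $O(h)$. Hence

$$
\Psi D=B\Phi=M_0+O_2(h\varepsilon).
$$

Equation (6) now gives $M=O_2(\varepsilon)$. Rewrite it as

$$
M=\Psi D-BZD-(\Gamma-I)M+BZ^2DM .
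$$

Since $\varepsilon=O(h)$, this shows that $M=M_0+O_2(h\varepsilon)$, which implies (8).

Take the trace of the same identity. The trace of a product is bounded by the product of the Hilbert–Schmidt norms, so

$$
\operatorname{tr}M=2\varepsilon^2-\operatorname{tr}(D_0^*Z_0D_0)-\operatorname{tr}(G_0M_0)+O(h\varepsilon^2).
$$

By (2), (13) and (14), the three main terms are

$$
\begin{aligned}
2\varepsilon^2&=\sum_{|U|\ge2}\sum_{i\in U}(r_U-r_{U\setminus i})\|u^U\|^2,\\
-\operatorname{tr}(D_0^*Z_0D_0)&=\sum_{|U|\ge3}\sum_{i\in U}\frac{(r_U-r_{U\setminus i})^2}{r_{U\setminus i}}\|u^U\|^2,\\
-\operatorname{tr}(G_0M_0)&=-2\sum_{|U|=2}r_U(2-r_U)\|u^U\|^2 .
\end{aligned}
$$

Adding them gives (7). ∎

## D Proof of Corollary 4.2

The support of a polymorphic equilibrium is a product set, so it contains two neighbors. Theorem 4.1 shows that such an equilibrium is linearly unstable.

Consider the point mass at $x$. To first order, a rare genotype $y$ mates only with $x$. Its offspring either equal $y$ or are closer to $x$ in Hamming distance. The Jacobian is therefore triangular, with eigenvalues

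$$
(1-r_U)\,\frac{w(y)}{w(x)},\qquad y\ne x,\quad U=\{i:y_i\ne x_i\}.
$$

We may assume $h_0\le r_*/2$, so these eigenvalues lie in $(0,1)$ when $|U|\ge2$. For $|U|=1$ they equal $w(y)/w(x)$. Thus the point mass is asymptotically stable if $x$ is a peak, and linearly unstable otherwise.

Next, $\mathcal G$ is a local diffeomorphism near the simplex, within its affine hull. Indeed, in Hoeffding coordinates for the uniform measure, recombination multiplies the $U$-component by $2t_U>0$ and adds a polynomial in components of lower degree. Selection is an invertible projective map.

The center-stable manifold theorem [18, Theorem III.7] now gives each linearly unstable equilibrium a neighborhood with the following property: all points whose forward orbits stay in that neighborhood lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the unstable equilibria. An orbit converging to an unstable equilibrium eventually stays in one of them, and so lands on the corresponding disc. Preimages of null sets under a local diffeomorphism are null. The initial conditions in question therefore lie in a countable union of null sets. ∎

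## E Proof of Theorem 5.1

**The recombination law.** Arrange the loci $(j,k)$ in three rows and four columns, with alleles $x_{jk}=\pm1$. Consider the following eleven sets:

- the empty set;
- the four columns;
- the six *half-rows* $\{(j,1),(j,2)\}$ and $\{(j,3),(j,4)\}$.

Let $S$ be uniform among these sets and their complements. Loci in different columns are separated by two columns, and loci in different rows are separated by two half-rows. So every pair recombines with probability at least $2/11$. Assumption 3.1 fails because $\gamma_U=0$ when $U$ is a union of two rows.

**The equilibrium.** Let $s_j=\prod_kx_{jk}$. For functions of $s=(s_1,s_2,s_3)$, let $E_j$ denote averaging over $s_j$. With $\pi$ uniform and $\theta>0$ small, put

$$
\mu=1+\theta^3(s_1+s_2+s_3)+\theta(s_1s_2+s_1s_3+s_2s_3)+\theta s_1s_2s_3 .
$$

We have $\mu_A=1$ if $A$ contains no full row, and $\mu_A=E_j\mu$ if $A$ is the complement of a half of row $j$. Hence $11\,\mathbb E[\mu_S\mu_{S^c}]=\mu+b$, where

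$$
b=4+2\sum_jE_j\mu=10+2\theta(s_1s_2+s_1s_3+s_2s_3)+O(\theta^3).
$$

So $\mu$ is an equilibrium for the fitness $w=11\mu/(\mu+b)=1+O(\theta)$.

**Reduction to one locus.** As $\theta\to0$, $J$ tends to $2T$. The eigenvalues of $2T$ are $2$ (once), $1$ (twelve times), and numbers in $[0,9/11]$. The eigenvalue $2$ of $J$ does not belong to the Jacobian, so only the twelve eigenvalues near $1$ need attention.

Let $V_{jk}$ be the space of functions $x_{jk}\,y(s)$. These twelve spaces are mutually orthogonal. For $x_{11}y\in V_{11}$, the nonzero values of $(x_{11}y)_S\,\mu_{S^c}$ are $x_{11}$ times the following.

| $S$ | Number of sets | Value |
|---|---|---|
| all loci | 1 | $y$ |
| column 1, or the complement of another column | 4 | $\langle1,y\rangle$ |
| complement of column 1 | 1 | $s_1\langle s_1,y\rangle$ |
| $\{(1,1),(1,2)\}$ | 1 | $\langle1,y\rangle\,E_1\mu$ |
| complement of $\{(1,3),(1,4)\}$ | 1 | $E_1y$ |
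| complement of a half of row $j\in\{2,3\}$ | 2 for each $j$ | $E_jy$ |

Thus $V_{11}$ is invariant under $J$. For $\varphi=\varphi(s)$,

$$
J(x_{11}\mu\varphi)=x_{11}\mu\,\frac{\mu\varphi+\mathcal A(\mu\varphi)}{\mu+b}, \tag{24}
$$

where

$$
\mathcal Ay=(4+E_1\mu)\langle1,y\rangle+s_1\langle s_1,y\rangle+(E_1+2E_2+2E_3)\,y .
$$

The symmetries of the construction act transitively on the loci. So every $V_{jk}$ is invariant, and the twelve restrictions of $J$ have the same spectrum. Each contains exactly one eigenvalue tending to $1$. It suffices to show that the spectral radius on $V_{11}$ is less than $1$.

**The Perron root.** For small $\theta$, $\mathcal A$ is an $8\times8$ matrix with positive entries. It satisfies $\mathcal A\mu=b+\theta^3s_1$. Let $\lambda$ be the Perron root of $\varphi\mapsto b^{-1}\mathcal A(\mu\varphi)$. Write its left eigenvector as $bg$, normalized by $\langle1,g\rangle=1$. Then

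$$
\mu\,\mathcal A^*g=\lambda\,b\,g. \tag{25}
$$

At $\theta=0$ we have $\lambda=1$ and $g=1$. The Perron root is simple, so $g=1+O(\theta)$.

Write $\hat g_1$, $\hat g_{23}$ and so on for the coefficients of $s_1$, $s_2s_3$ and so on in $g$. Averaging (25) gives

$$
\lambda-1=\frac{\theta^3\hat g_1}{\langle b,g\rangle}. \tag{26}
$$

In particular, $\lambda=1+O(\theta^4)$.

The constant coefficient of $\mathcal A^*g$ is $10+O(\theta^2)$. Its coefficients of $s_1$, $s_2$, $s_3$, $s_2s_3$ and $s_1s_2s_3$ are $5\hat g_1$, $3\hat g_2$, $3\hat g_3$, $\hat g_{23}$ and $0$. Comparing the coefficients of $s_2$, $s_3$, $s_2s_3$ and $s_1s_2s_3$ in (25) gives, up to $O(\theta^2)$,

$$
3\hat g_2=10\hat g_2,\qquad3\hat g_3=10\hat g_3,\qquad\hat g_{23}+10\theta=10\hat g_{23}+2\theta,\qquad10\theta=10\hat g_{123}.
$$

Hence

$$
\hat g_2,\hat g_3=O(\theta^2),\qquad \hat g_{23}=\tfrac89\theta+O(\theta^2),\qquad \hat g_{123}=\theta+O(\theta^2).
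$$

The coefficient of $s_1$ in (25) then gives

$$
5\hat g_1+\theta\hat g_{23}=10\hat g_1+2\theta\hat g_{123}+O(\theta^3).
$$

So $\hat g_1=-\tfrac29\theta^2+O(\theta^3)$. By (26),

$$
\lambda=1-\frac{\theta^5}{45}+O(\theta^6)<1 .
$$

**Stability.** Let $\varphi>0$ be the right Perron vector. In the coordinates of (24), $J$ is a positive matrix, and it sends $\varphi$ to

$$
\frac{\mu+\lambda b}{\mu+b}\,\varphi<\varphi .
$$

Its spectral radius on $V_{11}$ is therefore less than $1$. Consequently, for small $\theta$, every eigenvalue of the Jacobian lies in the open unit disc.

Choose $\theta$ so small that $\max w<(1+h)\min w$. By the implicit function theorem, an exponentially stable equilibrium of full support persists for all nearby fitness functions. ∎
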